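\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\err}{\operatorname{err}}

\title{Fast Balancing with Many Regularization Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
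Tikhonov regularization with $l$ penalties has $l$ parameters, and a search over a grid needs a number of regularized solutions that is exponential in $l$.

We show that polynomially many solutions suffice under a saturation assumption of the kind used for Bauer's fast balancing principle, imposed along every ray in parameter space. For deterministic noise of known level we allow any forward operator and any penalties for which the Tikhonov functional can be minimized. The selected solution attains simultaneously the rates of all variational source conditions that hold for some mixture of the penalties. For linear problems with quadratic penalties and Gaussian noise, given one independent noise sample, we prove an oracle inequality in the energy norms with leading constant $1+\eps$. For fixed saturation constants, the remainder in both results is the squared noise level times a polynomial in $l$, with an additional logarithm in the Gaussian case. Without the saturation assumption, no polynomial-time parameter choice satisfies such an oracle inequality unless $\mathrm{NP}=\mathrm{RP}$.
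\end{abstract}

\section{Introduction}

Let $A$ map a set $\X$ into a real Hilbert space $\Y$. We want to recover $x\in\X$ from
\begin{equation}
 y^\delta=y+\xi,\qquad y=A(x),
\end{equation}
where $\xi$ is noise of level $\delta$. Often several penalties $R_1,\dots,R_l:\X\to[0,\infty)$ are plausible. They may measure smoothness in different directions or regions, or combine smoothness with sparsity. With $R=(R_1,\dots,R_l)$ and $l\ge2$, the regularized solution $x_\alpha^\delta$ is a minimizer of
\begin{equation}\label{tik}
 J_\alpha(z)=\|A(z)-y^\delta\|^2+\ip{\alpha}{R(z)},\qquad \alpha\in(0,1]^l .
\end{equation}
The upper bounds $\alpha_i\le1$ are a normalization of the penalties. We measure the cost of a parameter choice by the number of regularized problems it solves.

For one parameter, the balancing principle of Lepskij \cite{Lep} compares all solutions on a grid. Bauer \cite{B1} showed that one may instead compare each solution with the next few and stop at the first agreement. His oracle inequalities for this \emph{fast balancing} rest on a saturation property: the noise-free error shrinks by a fixed factor from one grid point to the next.

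The cost of a grid is far more serious for $l$ parameters, and the available methods fall into two groups. Selection and aggregation rules for linear estimators \cite{AB,DS,GL} have oracle inequalities, but range over the whole family of candidates. A balancing principle for two parameters is studied in \cite{BI}. Cheaper methods use local optimization of cross-validation scores \cite{GW}, generalized L-curves \cite{BKM}, or discrepancy and fixed-point equations \cite{LP,IJT1,IJT2}. Some of these come with convergence rates under source conditions, but not with a comparison against every other parameter vector. The greedy rule of \cite{LW} gives nearly minimax rates in sparse nonparametric regression. We know of no rule for general penalties, even quadratic ones, that combines an oracle inequality with a cost polynomial in $l$.

We will construct such rules under a version of Bauer's saturation property, Assumption~\ref{ass}. They use the noise level, a crude bound $N\ge\delta^{-2}\sum_iR_i(x)$ that enters only through $\log N$, and a sufficiently small look-ahead factor $t$.
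\begin{itemize}
\item For deterministic noise, $O(l^3\log N)$ solutions give a reconstruction that attains the rate of every variational source condition for every mixture of the penalties (Theorem~\ref{thm:det}, Corollary~\ref{cor:vsc}). Neither linearity of $A$ nor convexity of the $R_i$ is needed, provided \eqref{tik} can be minimized globally.
\item For linear $A$, quadratic penalties and Gaussian noise, we compare with the realized error of every $x_\alpha^\delta$, measured in the norm that belongs to $J_\alpha$ (Theorem~\ref{thm:sto}). The leading constant is $1+\eps$ for every $l$. The rule needs one independent noise sample, and it solves $O(l^2\eps^{-2})$ linear systems per factor two of error reduction. No operators are assumed to commute.
\item Without the assumption, the first guarantee is impossible and the second is NP-hard to achieve. Stated for residuals, the assumption asks for decay with an exponent above a threshold, and hardness holds for every exponent below it (Theorem~\ref{thm:hard}).
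\end{itemize}
For fixed saturation constants, the remainders in the first two results are $l^{O(1)}\delta^2$ and, at a fixed confidence level, $l^{O(1)}\delta^2\log N$.

The idea is as follows. The defect $J_\alpha(x)-\min J_\alpha$ measures the error of $x_\alpha^\delta$, and it is a convex function of $\alpha$. Up to a constant it is computable except for the linear term $\ip{\alpha}{R(x)}$. Saturation lets us estimate this term from the solution at $t\alpha$, accurately enough for the next step of a convex optimization method.

Concavity of $\min J_\alpha$ is well known and is used in \cite{IJT1}. For one parameter, the noise-free defect serves as a measure of smoothness in \cite{HKM,Mil}. From optimization we borrow shallow ellipsoid cuts \cite{GLS}, Karmarkar's potential \cite{Kar} and Newton steps restricted to a box \cite{CMTV}. Replacing traces by a noise sample follows \cite{Gir,B2}.

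Section~\ref{sec:pre} contains the assumptions and Section~\ref{sec:rules} the two rules. They are analysed in Sections~\ref{sec:det} and~\ref{sec:sto}. Section~\ref{sec:hard} gives the negative results.

\section{Prerequisites}\label{sec:pre}

We assume throughout that \eqref{tik} has a minimizer for each $\alpha\in(0,1]^l$. We write $\one=(1,\dots,1)$, and $e_1,\dots,e_l$ are the unit vectors of $\R^l$.

\begin{definition}[Quadratic Setting]
In the quadratic setting $\X$ is a separable Hilbert space, $A$ is linear and bounded, and $R_i(z)=\|L_iz\|^2$ with bounded linear operators $L_i$ into Hilbert spaces. For $d\in\R^l$ and $\alpha\in(0,1]^l$ we put
\[
 P_d=\sum_i d_iL_i^*L_i,\qquad T_\alpha=A^*A+P_\alpha,\qquad S_\alpha=T_\alpha^{-1}A^*,
\]
where $T_\one$, and hence each $T_\alpha$, is assumed to have a bounded inverse. Then $x_\alpha^\delta=S_\alpha y^\delta$, and we set $x_\alpha=S_\alpha y$. The \emph{energy norm} is given by
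\[
 \|z\|_\alpha^2=\ip{z}{T_\alpha z}=\|Az\|^2+\sum_i\alpha_i\|L_iz\|^2 ,
\]
and $\ip{\cdot}{\cdot}_\alpha$ is its inner product.
\end{definition}

Differential operators $L_i$ are included by taking for $\X$ their common domain.

\begin{definition}[Deterministic Noise]
The noise is deterministic of level $\delta>0$ if $\|\xi\|\le\delta$.
\end{definition}

\begin{definition}[Stochastic Noise]
In the quadratic setting, the noise is stochastic of level $\delta>0$ if $\xi$ is a centred Gaussian process on $\Y$ whose covariance operator satisfies $\|\Sigma\|\le\delta^2$ and $\tr(A^*\Sigma A)<\infty$. An independent copy $\zeta$ of $\xi$ is assumed to be available.
\end{definition}

White noise is the case $\Sigma=\delta^2I$. If $\Sigma$ is known, $\zeta$ can be simulated. Otherwise one takes half the sum and half the difference of two independent measurements as $y^\delta$ and $\zeta$. For stochastic noise the constant $\|y^\delta\|^2$ is omitted from $J_\alpha$.

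\begin{definition}[Defect]
For $\alpha\in[0,\infty)^l$ the defect and the noise-free defect are
\[
 G(\alpha)=J_\alpha(x)-\inf_zJ_\alpha(z),\qquad
 \Psi(\alpha)=\sup_z\big\{\ip{\alpha}{R(x)-R(z)}-\|A(z)-y\|^2\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:convex}
The functions $G$ and $\Psi$ are nonnegative and convex, and $\Psi(\alpha)\le\ip{\alpha}{R(x)}$. For $\alpha\in(0,1]^l$ the vector
\[
 p(\alpha)=R(x)-R(x_\alpha^\delta)
\]
is a subgradient of $G$ at $\alpha$. In the quadratic setting, for $\alpha,\alpha'\in(0,1]^l$ and $d=\alpha'-\alpha$,
\begin{gather}
 G(\alpha)=\|x_\alpha^\delta-x\|_\alpha^2,\qquad
 \Psi(\alpha)=\|x_\alpha-x\|_\alpha^2=\ip{P_\alpha x}{T_\alpha^{-1}P_\alpha x},\label{energy}\\
 G(\alpha')-G(\alpha)-\ip{p(\alpha)}{d}
 =\|x_\alpha^\delta-x_{\alpha'}^\delta\|_{\alpha'}^2
 =\ip{P_dx_\alpha^\delta}{T_{\alpha'}^{-1}P_dx_\alpha^\delta}.\label{bregman}
\end{gather}
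\end{lemma}

\begin{proof}
Both functions are suprema over $z$ of affine functions of $\alpha$, and $z=x$ contributes zero. The upper bound for $\Psi$ follows from $R\ge0$. Further,
$G(\alpha)+\ip{p(\alpha)}{d}=J_{\alpha'}(x)-J_{\alpha'}(x_\alpha^\delta)$.
So the left side of \eqref{bregman} always equals $J_{\alpha'}(x_\alpha^\delta)-\inf J_{\alpha'}\ge0$. In the quadratic setting we have $J_\alpha(z)-\inf J_\alpha=\|z-x_\alpha^\delta\|_\alpha^2$, and likewise for exact data. It remains to note that $T_\alpha(x-x_\alpha)=P_\alpha x$ and $T_{\alpha'}(x_\alpha^\delta-x_{\alpha'}^\delta)=P_dx_\alpha^\delta$.
\end{proof}

Since $\Psi(0)=0$, convexity gives $\Psi(s\alpha)\le s\Psi(\alpha)$ for $0<s\le1$. We ask for a slightly larger exponent.

\begin{assumption}[Saturation]\label{ass}
There are $\nu>0$ and $C_0\ge1$ such that
\[
 \Psi(s\alpha)\le C_0\,s^{1+\nu}\,\Psi(\alpha)\qquad\text{for all }\alpha\in[0,1]^l,\ 0<s\le1 .
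\]
\end{assumption}

It suffices to check this on $(0,1]^l$, because a finite, convex and lower semicontinuous function is continuous along segments. The assumption compares only points on a common ray. It does not say which rays are good.

\begin{remark}
Consider the single penalty $\|z\|^2$ and let $E_s$ be the spectral projection of $A^*A$ onto $[0,s]$. The hypothesis of \cite{B1}, taken from \cite{BK}, is that $x$ lies in the range of $A^*A$ or that
\begin{equation}\label{BK}
 \|E_sx\|\asymp s^{\mu}\qquad(s\to0)
\end{equation}
for some $\mu\in(0,1)$. Here $\Psi(\alpha)=\alpha^2\|(A^*A+\alpha)^{-1/2}x\|^2$. This is of order $\alpha^{1+2\mu}$ for $\mu<1/2$, of order $\alpha^2\log(e/\alpha)$ for $\mu=1/2$, and of order $\alpha^2$ otherwise. So that hypothesis implies Assumption~\ref{ass}.
\end{remark}

In the quadratic setting the assumption can be stated for the residual $\beta(\alpha)=\|A(x_\alpha-x)\|$. For relations of this type with one parameter, see \cite{Mil}.

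\begin{lemma}\label{lem:res}
In the quadratic setting, Assumption~\ref{ass} implies $\beta^2\le\Psi\le2(2C_0)^{1/\nu}\beta^2$. If $A$ is injective and $\nu>0$, the assumption is equivalent, up to the value of $C_0$, to
\begin{equation}\label{res}
 \beta(s\alpha)^2\le C_0\,s^{1+\nu}\beta(\alpha)^2\qquad\text{for all }\alpha\in(0,1]^l,\ 0<s\le1 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{energy}, $\beta^2\le\Psi$. Taking $z=x_\alpha$ in the supremum gives $\Psi(s\alpha)\ge s\Psi(\alpha)-\beta(\alpha)^2$. The choice $C_0s^\nu=1/2$ yields the upper bound, and with it \eqref{res} for a larger constant.

Conversely, $H=T_\alpha^{-1}A^*A$ is injective and self-adjoint for $\ip{\cdot}{\cdot}_\alpha$, with spectrum in $[0,1]$. If $m$ is the spectral measure of $x$, then
\[
 \beta(s\alpha)^2=\int\frac{s^2h(1-h)^2}{(h+s(1-h))^2}\,dm(h),\qquad \Psi(\alpha)=\int(1-h)^2\,dm(h).
\]
Hence $\Psi(\alpha)=\int_0^1s^{-2}\beta(s\alpha)^2\,ds$, and \eqref{res} carries over to $\Psi$.
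\end{proof}

\begin{lemma}\label{lem:ex}
Assumption~\ref{ass} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The setting is quadratic and every $L_i^*L_ix$ lies in the range of $A^*$. Here $\nu=1$.
\item[(ii)] The setting is quadratic and each $\|L_i\cdot\|$ is equivalent to the norm of $\X$. The vectors $L_i^*L_ix$ lie in the span of $f_1,\dots,f_k$, which satisfy \eqref{BK} with exponents $0<\mu_1<\dots<\mu_k<1/2$. Here $\nu=2\mu_1$.
\item[(iii)] We have $R_i(z)=\sum_jw_{ij}|z_j|^{r_i}$ with $w_{ij}\ge0$ and $r_i>0$. For a diagonal operator $A_0$, the set $\X$ consists of all sequences with finite penalties and $A_0z\in\ell^2$. For some $0<m\le1\le M$,
\[
 m\|A_0(z-x)\|^2\le\|A(z)-y\|^2\le M\|A_0(z-x)\|^2\qquad(z\in\X).
\]
Each of the $l$ one-parameter problems $(A_0,R_i)$ satisfies the assumption with constants $C_1,\nu$. Here $C_0=C_1(lM/m)^{1+\nu}$.
\end{enumerate}
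\end{lemma}

\begin{proof}
(i) Write $L_i^*L_ix=A^*v_i$ with $v_i\perp\ker A^*$, and put $v_\alpha=\sum\alpha_iv_i$. By \eqref{energy},
\[
 \ip{v_\alpha}{AT_\one^{-1}A^*v_\alpha}\le\Psi(\alpha)\le\|v_\alpha\|^2 .
\]
The form on the left is positive definite on the finite-dimensional span of the $v_i$. Thus $\Psi(\alpha)\asymp\|v_\alpha\|^2$.

(ii) Put $|f|_s=\|(A^*A+s)^{-1/2}f\|$, so that $|f_j|_s\asymp s^{\mu_j-1/2}$ for $0<s\le l$. Consider $f=\sum a_jf_j\ne0$. The exponents are distinct, so two nonzero terms $|a_jf_j|_s$ are within a given factor of each other only on a set of $s$ of bounded logarithmic length. Hence there is $\Lambda$, independent of $a$ and $s$, such that at some $s'\in[s/\Lambda,s]$ one term is at least twice the sum of the others. As $|f|_s\ge\Lambda^{-1/2}|f|_{s'}$, we obtain $|f|_s^2\asymp\sum a_j^2s^{2\mu_j-1}$ uniformly in $a$. Now $P_\alpha x=\sum a_j(\alpha)f_j$ with linear forms $a_j$, and $T_\alpha\asymp A^*A+\|\alpha\|_1$. Therefore
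\[
 \Psi(\alpha)\asymp\sum_ja_j(\alpha)^2\,\|\alpha\|_1^{2\mu_j-1}.
\]

(iii) Let $\Psi_0$ be the noise-free defect for $A_0$. Then $M\Psi_0(\alpha/M)\le\Psi(\alpha)\le m\Psi_0(\alpha/m)$. The supremum defining $\Psi_0$ may be restricted to $|z_j|\le|x_j|$, so $\Psi_0$ is nondecreasing in every $\alpha_i$. For $s\le m/(lM)$, convexity gives
\[
 \Psi(s\alpha)\le\max_i\Psi_0(ls\alpha_ie_i/m)
 \le C_0s^{1+\nu}\max_i\Psi_0(\alpha_ie_i/M)\le C_0s^{1+\nu}\Psi(\alpha).
\]
For larger $s$ use $\Psi(s\alpha)\le s\Psi(\alpha)$.
\end{proof}

\section{Fast Balancing}\label{sec:rules}

Both rules use a look-ahead factor $t\in(0,1)$, which corresponds to $q^k$ in \cite{B1}. They also use an integer $N\ge3$ with
\begin{equation}\label{N}
 \sum_iR_i(x)\le N\delta^2 .
\end{equation}
The first rule keeps an estimate $\hat c$ of $R(x)$, a level $\rho$, and an ellipsoid $\mathcal E=\{a+Bv:\|v\|_2\le1\}$ in $\R^l$.

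\begin{definition}[Fast Balancing, Deterministic Noise]\label{def:det}
Put
\[
 \gamma=\frac1{600\,l^{3/2}},\qquad \omega^2=\frac{3\delta^2}{\gamma t}.
\]
Start with $\hat c=0$, $\rho=\max\{4N\delta^2,\omega^2\}$, and the ball $\mathcal E$ circumscribed about $[0,1]^l$. Call $\alpha$ \emph{accepted} if $\alpha\in(0,1)^l$ and
\[
 \hat G(\alpha):=\ip{\hat c}{\alpha}-\inf J_\alpha\le\rho .
\]
\begin{enumerate}
\item As long as one of the $2l$ points $a\pm Be_j/(2l)$, say $\alpha$, is not accepted, replace $\mathcal E$ by the smallest ellipsoid containing $\{\alpha'\in\mathcal E:\ip{g}{\alpha'-\alpha}\le0\}$. Here $g=\hat c-R(x_\alpha^\delta)$ if $\alpha\in(0,1)^l$. Otherwise $g=-e_i$ for an index with $\alpha_i\le0$, or $g=e_i$ for an index with $\alpha_i\ge1$.
\item Put $\alpha_*=ta$ and $\hat c=R(x_{\alpha_*}^\delta)$. If $\rho<4\omega^2$, return $\alpha_*$. Otherwise replace $\rho$ by $\rho/4$ and go to step 1.
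\end{enumerate}
\end{definition}

In the quadratic setting the curvature of $G$ is computable by \eqref{bregman}, which allows Newton steps.

\begin{definition}[Balancing Functionals]
For $\alpha\in(0,1]^l$ and $u\in\R^l$, with $d=(\alpha_iu_i)_i$, put
\begin{align*}
 b_i&=\|L_ix_{t\alpha}^\delta\|^2-\|L_ix_\alpha^\delta\|^2-\|L_iS_{t\alpha}\zeta\|^2\qquad(1\le i\le l),\\
 b_0&=\|x_{t\alpha}^\delta-x_\alpha^\delta\|_\alpha^2-\|(S_{t\alpha}-S_\alpha)\zeta\|_\alpha^2+\|S_\alpha\zeta\|_\alpha^2,\\
 Q(u)&=\ip{P_dx_\alpha^\delta}{T_\alpha^{-1}P_dx_\alpha^\delta}.
\end{align*}
\end{definition}

The vector $b=(b_1,\dots,b_l)$ estimates $p(\alpha)$, and $b_0$ estimates $G(\alpha)$.

\begin{definition}[Fast Balancing, Stochastic Noise]\label{def:sto}
Given $\eps\in(0,1]$ and a failure probability $\pi\in(0,1)$, put
\[
 h=\frac{\eps}{4l},\quad \tau=\frac{\eps^2}{80l},\quad \eta=\frac{\tau}{50},\quad
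 \kappa=l\log N+\log\frac{4l+9}{\pi},\quad \omega=\frac{12\,l\,\delta\sqrt\kappa}{\eta t^2}.
\]
Start with $\alpha=\one$. In each step find a minimizer $u$ of
\[
 m(u)=\sum_i\alpha_ib_iu_i+3Q(u)+h(b_0+\omega^2)\sum_i(u_i^2-u_i)
\]
on the box $U=\{u:\ |u_i|\le1/2,\ \alpha_i(1+u_i)\le1\text{ for all }i\}$. If $m(u)\ge-\tau(b_0+\omega^2)$, return $\alpha_*=\alpha$. Otherwise replace each $\alpha_i$ by $\alpha_i(1+u_i)$, rounded up to a multiple of $1/N$, and repeat.
\end{definition}

\begin{remark}\label{rem:cost}
A step solves $l+4$ linear systems with $T_\alpha$ or $T_{t\alpha}$, four for the $b_i$ and $l$ for the matrix of $Q$. The minimization of $m$ is a quadratic program in $l$ variables. It is convex on the event of Lemma~\ref{lem:acc} below.
\end{remark}

\section{Deterministic Case}\label{sec:det}

We first check that saturation survives the noise.

\begin{lemma}\label{lem:noisy}
For deterministic noise,
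\begin{equation}\label{compare}
 2\Psi(\alpha/2)-\delta^2\le G(\alpha)\le\tfrac12\Psi(2\alpha)+2\delta^2 .
\end{equation}
If Assumption~\ref{ass} holds and $C_0(4t)^\nu\le\gamma$, then $G(t\alpha)\le t\gamma\,G(\alpha)+3\delta^2$ on $[0,1]^l$.
\end{lemma}

\begin{proof}
With $v=A(z)-y$ we have
\[
 J_\alpha(x)-J_\alpha(z)=\ip{\alpha}{R(x)-R(z)}-\|v\|^2+2\ip{v}{\xi}.
\]
The bounds $-\|v\|^2-\delta^2\le2\ip{v}{\xi}\le\|v\|^2/2+2\delta^2$ give \eqref{compare}. In the second claim $4t<1$, and so
\[
 G(t\alpha)\le\tfrac12\Psi(4t\cdot\alpha/2)+2\delta^2\le2t\gamma\,\Psi(\alpha/2)+2\delta^2
 \le t\gamma\,(G(\alpha)+\delta^2)+2\delta^2 .\qedhere
\]
\end{proof}

We use the following fact about shallow cuts \cite[Section 3.3]{GLS}. The smallest ellipsoid containing the intersection of an ellipsoid and a half-space is given by an explicit formula. For $\{v:\|v\|_2\le1,\ v_1\le1/(2l)\}$, its volume relative to the unit ball is
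\begin{equation}\label{shallow}
 \Big(1+\frac{3}{4(l^2-1)}\Big)^{(l-1)/2}\Big(1-\frac1{2(l+1)}\Big)\le\exp\Big(-\frac1{8(l+1)}\Big).
\end{equation}

\begin{theorem}\label{thm:det}
Let the noise be deterministic, let Assumption~\ref{ass} and \eqref{N} hold, and let $C_0(4t)^\nu\le\gamma$. The rule of Definition~\ref{def:det} stops after $O(l^3\log N)$ minimizations of \eqref{tik}, with an absolute implied constant. The solution $x_*=x^\delta_{\alpha_*}$ satisfies $\|A(x_*)-y\|\le\omega$ and
\begin{equation}\label{detmain}
 \big|\ip{\alpha}{R(x_*)-R(x)}\big|\le\Psi(\alpha)+\omega^2\qquad\text{for all }\alpha\in[0,1]^l .
\end{equation}
\end{theorem}

\begin{proof}
Throughout the run $\rho\ge\omega^2\ge64\delta^2$. Let $K=\{\alpha\in[0,1]^l:\hat G(\alpha)\le\rho\}$, which is convex. We show by induction that in every round $K\subset\mathcal E$ and
\begin{equation}\label{inv}
 |\ip{\hat c-R(x)}{\alpha}|\le\tfrac14\big(\rho+G(\alpha)\big)\qquad\text{for all }\alpha\in[0,1]^l .
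\end{equation}
Both hold at the start, by \eqref{N}.

\emph{Position of $K$.} We have $\hat G(\alpha)=G(\alpha)-\|\xi\|^2+\ip{\hat c-R(x)}{\alpha}$. Thus \eqref{inv} implies, within the cube,
\begin{equation}\label{sandwich}
 \{G\le\rho/2\}\subset K\subset\{G\le2\rho\}.
\end{equation}
On $[0,1/N]^l$ we have $G(\alpha)\le J_\alpha(x)\le2\delta^2$, so this small cube lies in $K$.

\emph{Step 1.} A cut at a point outside $(0,1)^l$ removes nothing from $[0,1]^l$. At any other rejected point, $g$ is a subgradient of $\hat G$ and $\hat G>\rho$. Hence $g\ne0$, and the cut removes nothing from $K$. By \eqref{shallow}, each cut multiplies the volume of $\mathcal E$ by at most $\exp(-1/(8l+8))$. This volume starts below $3^l$ and stays above $N^{-l}$. So all rounds together contain at most $8l(l+1)\log(3N)$ cuts.

When step 1 ends, $K$ contains the convex hull of the $2l$ test points. It therefore contains $a+Bv/\Lambda$ for all $\|v\|_2\le1$, where $\Lambda=2l^{3/2}$. As $K\subset\mathcal E$, this gives
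\begin{equation}\label{reflect}
 \alpha\in K\quad\Longrightarrow\quad a-(\alpha-a)/\Lambda\in K .
\end{equation}

\emph{Step 2.} The error of the new estimate $\hat c$ is $p=R(x)-R(x_{ta}^\delta)$, which is a subgradient of $G$ at $ta$. Let $\alpha\in K$. Lemma~\ref{lem:noisy}, \eqref{sandwich} and $3\delta^2\le t\gamma\rho$ give
\[
 t\ip{p}{\alpha-a}\le G(t\alpha)-G(ta)\le G(t\alpha)\le3t\gamma\rho .
\]
Applied to the point in \eqref{reflect}, this also gives $\ip{p}{\alpha-a}\ge-3\Lambda\gamma\rho$. Since $0\in K$,
\begin{equation}\label{onK}
 |\ip{p}{\alpha}|\le3(\Lambda+1)\gamma\rho\le\rho/64\qquad(\alpha\in K).
\end{equation}
For arbitrary $\alpha\in[0,1]^l$ put $s=\rho/(4\rho+4G(\alpha))$. By convexity, $G(s\alpha)\le\delta^2+sG(\alpha)\le\rho/2$, so $s\alpha\in K$. Hence
\begin{equation}\label{new}
 |\ip{p}{\alpha}|\le\tfrac1{16}\big(\rho+G(\alpha)\big)\qquad(\alpha\in[0,1]^l).
\end{equation}
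If there is another round, \eqref{new} gives \eqref{inv} at the level $\rho/4$. By \eqref{sandwich} for both rounds, the new set $K$ lies in $\{G\le\rho/2\}$, hence in the old one, hence in $\mathcal E$. This completes the induction.

There are $O(\log N)$ rounds, and each cut or round costs at most $2l+1$ minimizations. This proves the bound on the cost.

\emph{The output.} In the last round $\rho<4\omega^2$. We apply \eqref{new} to $\alpha/2$ and use \eqref{compare}:
\[
 |\ip{p}{\alpha}|\le\tfrac12\omega^2+\tfrac18G(\alpha/2)\le\tfrac12\omega^2+\tfrac1{16}\Psi(\alpha)+\tfrac14\delta^2 .
\]
This implies \eqref{detmain}. Finally, $J_{ta}(x_*)\le J_{ta}(x)$ and \eqref{onK} give
\[
 \|A(x_*)-y^\delta\|^2\le\delta^2+t\ip{p}{a}\le\delta^2+\omega^2/16 .
\]
Thus $\|A(x_*)-y\|\le2\delta+\omega/4\le\omega$.
\end{proof}

\begin{corollary}\label{cor:vsc}
Let the hypotheses of Theorem~\ref{thm:det} hold. Let $\theta\in[0,1]^l$, let $\err:\X\to[0,\infty)$, and let $\varphi$ be concave and strictly increasing with $\varphi(0)=0$. If the variational source condition
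\begin{equation}\label{vsc}
 \err(z)\le\ip{\theta}{R(z)-R(x)}+\varphi\big(\|A(z)-y\|^2\big)\qquad(z\in\X)
\end{equation}
holds, then $\err(x_*)\le3\max\{\varphi(\omega^2),\omega^2\}$.
\end{corollary}

\begin{proof}
Put $s=\min\{1,\omega^2/\varphi(\omega^2)\}$. By concavity, $s\varphi(r)\le\max\{\omega^2,r\}$ for all $r\ge0$. Since $\err\ge0$, condition \eqref{vsc} gives $\Psi(s\theta)\le\sup_r(s\varphi(r)-r)\le\omega^2$. By \eqref{detmain}, $\ip{\theta}{R(x_*)-R(x)}\le2\omega^2/s$. Now take $z=x_*$ in \eqref{vsc}.
\end{proof}

\begin{remark}
For fixed $l$ and $t$ the bound is $O(\varphi(\delta^2))$. This is the usual rate for the single penalty $\ip{\theta}{R}$ with a parameter adapted to $\varphi$ \cite{Gra}. The rule knows none of $\theta$, $\varphi$ and $\err$, and the same $x_*$ serves for all of them.

In the quadratic setting \eqref{detmain} gives $\|x_*-x_\alpha\|_\alpha^2\le2\Psi(\alpha)+2\omega^2$, and hence
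\[
 \|x_*-x\|_\alpha^2\le6\|x_\alpha-x\|_\alpha^2+4\omega^2\qquad\text{for all }\alpha\in(0,1]^l .
\]
For instance, suppose in Lemma~\ref{lem:ex}(ii) that $P_\theta x$ lies in the span of $f_j,\dots,f_k$ for some unknown $\theta\in(0,1]^l$. Then $\|x_*-x\|=O(\delta^{2\mu_j/(2\mu_j+1)})$, even if every single $L_i^*L_ix$ has only the exponent $\mu_1$.
\end{remark}

\section{Stochastic Case}\label{sec:sto}

The propagated noise is now a substantial part of $G$, and it is larger at $t\alpha$ than at $\alpha$. The sample $\zeta$ removes its mean. The remaining fluctuations are controlled by the following inequality.

\begin{lemma}[{\cite[Lemma 1]{LM}}]\label{lem:LM}
Let $Z=\sum_ja_j\chi_j^2$ with independent standard normal $\chi_j$ and summable coefficients $0\le a_j\le a$. For $\kappa>0$, each of the events
\[
 \pm(Z-\E Z)>2\sqrt{\kappa a\,\E Z}+2\kappa a
\]
has probability at most $e^{-\kappa}$.
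\end{lemma}

In this section the constants are those of Definition~\ref{def:sto}, and $F(\alpha)=G(\alpha)+\omega^2$.

\begin{lemma}\label{lem:acc}
Let the noise be stochastic, let Assumption~\ref{ass} hold, and let $C_0t^\nu\le\eta^2/2$. With probability at least $1-\pi$, for all $\alpha\in\{1/N,2/N,\dots,1\}^l$ and all $u$ with $\|u\|_\infty\le1/2$,
\begin{align}
 |b_0-G(\alpha)|&\le14\eta F(\alpha),\label{val}\\
 |\ip{b-p(\alpha)}{d}|&\le8\eta\big(F(\alpha)+Q(u)\big),\qquad d=(\alpha_iu_i)_i.\label{grad}
\end{align}
\end{lemma}

\begin{proof}
Fix a grid point $\alpha$ and drop it as an argument of $F$, $G$, $\Psi$ and $p$. Let $\|w\|_*^2=\ip{w}{T_\alpha^{-1}w}$, so that $\|\cdot\|_*$ is dual to $\|\cdot\|_\alpha$. Define on $\Y$ the quadratic forms
\[
 q_0(v)=\|S_\alpha v\|_\alpha^2,\quad
 q_i(v)=\alpha_i\|L_iS_{t\alpha}v\|^2\ \ (1\le i\le l),\quad
 q_{l+1}(v)=\|(S_{t\alpha}-S_\alpha)v\|_\alpha^2 .
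\]
As $tT_\alpha\le T_{t\alpha}\le T_\alpha$, the operator $T_{t\alpha}^{-1}T_\alpha$ is self-adjoint for $\ip{\cdot}{\cdot}_\alpha$ with spectrum in $[1,1/t]$. It follows that $\|S_{t\alpha}v\|_\alpha^2$ and all $q_j(v)$ are at most $t^{-2}q_0(v)\le t^{-2}\|v\|^2$.

\emph{Quadratic terms.} Let $V=\E q_0(\xi)$. We apply Lemma~\ref{lem:LM} with $a=t^{-2}\delta^2$ and $\E Z\le t^{-2}V$. Outside an event of probability $4(l+2)e^{-\kappa}$, every $q_j(\xi)$ and $q_j(\zeta)$ differs from its mean by at most
\begin{equation}\label{quad}
 2t^{-2}\big(\delta\sqrt{\kappa V}+\delta^2\kappa\big)\le\frac{\eta}{4l}\,(V+\omega^2).
\end{equation}

\emph{Linear terms.} As $d$ ranges over $\R^l$, the functionals of $\xi$ on the left of
\begin{equation}\label{lin}
\begin{aligned}
 |\ip{S_{t\alpha}\xi}{P_dx_{t\alpha}}|&\le\eta\omega\,\|P_dx_{t\alpha}\|_*,\\
 |\ip{S_\alpha\xi}{x-x_\alpha}_\alpha|&\le\eta\omega\,\|x-x_\alpha\|_\alpha,\\
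 |\ip{(S_{t\alpha}-S_\alpha)\xi}{x_{t\alpha}-x_\alpha}_\alpha|&\le\eta\omega\,\|x_{t\alpha}-x_\alpha\|_\alpha
\end{aligned}
\end{equation}
are represented by vectors in a deterministic subspace of $\Y$ of dimension at most $l+2\le\kappa$. The norm of each vector is at most $1/t$ times the norm on the right. By Lemma~\ref{lem:LM}, the projection of $\xi$ onto this subspace has norm at most $3\delta\sqrt\kappa\le\eta t\omega$, outside an event of probability $e^{-\kappa}$. Then \eqref{lin} holds.

Summed over the grid, the exceptional probability is at most $N^l(4l+9)e^{-\kappa}=\pi$. The rest of the proof takes place on the complementary event.

We have $G=\Psi-2\ip{S_\alpha\xi}{x-x_\alpha}_\alpha+q_0(\xi)$. So \eqref{quad} and \eqref{lin} give
\begin{equation}\label{Flow}
 F\ge\tfrac12(\Psi+V+\omega^2),\qquad |q_j(\xi)-q_j(\zeta)|\le\eta F/l .
\end{equation}
For $r=x-x_{t\alpha}$, saturation gives
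\begin{equation}\label{look}
 \|r\|_\alpha^2\le t^{-1}\Psi(t\alpha)\le\tfrac12\eta^2\Psi\le\eta^2F .
\end{equation}

\emph{Proof of \eqref{val}.} Expanding the squares,
\begin{align*}
 b_0-G={}&\big(\|x_{t\alpha}-x_\alpha\|_\alpha^2-\Psi\big)\\
 &+2\ip{(S_{t\alpha}-S_\alpha)\xi}{x_{t\alpha}-x_\alpha}_\alpha+2\ip{S_\alpha\xi}{x-x_\alpha}_\alpha\\
 &+q_{l+1}(\xi)-q_{l+1}(\zeta)+q_0(\zeta)-q_0(\xi).
\end{align*}
In absolute value, the first line is at most $3\eta\Psi\le6\eta F$ by \eqref{look}. The second is at most $6\eta\omega\sqrt\Psi\le6\eta F$ by \eqref{lin}. The third is at most $2\eta F$ by \eqref{Flow}.

\emph{Proof of \eqref{grad}.} Here
\[
 \ip{b-p}{d}=-\ip{r}{P_d(x+x_{t\alpha})}+2\ip{S_{t\alpha}\xi}{P_dx_{t\alpha}}+\sum_{i=1}^lu_i\big(q_i(\xi)-q_i(\zeta)\big).
\]
The Cauchy--Schwarz inequality gives $\|P_dz\|_*\le\|u\|_\infty\|z\|_\alpha$ for every $z$. Put $W=\sqrt{Q(u)}+\frac12\sqrt F$. Since $\|P_dx_\alpha^\delta\|_*^2=Q(u)$ and $\|x-x_\alpha^\delta\|_\alpha^2\le F$, we have $\|P_dx\|_*\le W$. By \eqref{look}, also $\|P_dx_{t\alpha}\|_*\le2W$. The three terms are therefore bounded by $3\eta\sqrt F\,W$, $4\eta\omega W$ and $\eta F/2$. Their sum is at most $8\eta\sqrt F\,W\le8\eta(F+Q(u))$.
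\end{proof}

\begin{theorem}\label{thm:sto}
In the quadratic setting with stochastic noise, let Assumption~\ref{ass} and \eqref{N} hold, and let $C_0t^\nu\le\eta^2/2$. With probability at least $1-\pi$ the following holds. The rule of Definition~\ref{def:sto} stops after solving at most
\[
 (l+4)\Big(1+\frac{320\,l}{\eps^2}\,\log\frac{G(\one)+\omega^2}{G(\alpha_*)+\omega^2}\Big)
\]
linear systems, and $x_*=x^\delta_{\alpha_*}$ satisfies, for all $\alpha\in(0,1]^l$,
\begin{equation}\label{stomain}
 \|x_*-x\|_{\alpha_*}^2+\|x_*-x_\alpha^\delta\|_\alpha^2\le(1+\eps)\,\|x_\alpha^\delta-x\|_\alpha^2+\eps\omega^2 .
\end{equation}
In particular,
\begin{equation}\label{simul}
 \|x_*-x\|_\alpha\le(2+\eps)\,\|x_\alpha^\delta-x\|_\alpha+\omega\qquad\text{for all }\alpha\in(0,1]^l .
\end{equation}
\end{theorem}

\begin{proof}
All iterates are grid points, so we may work on the event of Lemma~\ref{lem:acc}. At an iterate $\alpha$ write $F=F(\alpha)$ and $p=p(\alpha)$. For $u\in U$ and $d=(\alpha_iu_i)_i$ put
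\[
 m_0(u)=\ip{p}{d}+3Q(u)+hF\sum_i(u_i^2-u_i).
\]
Since $h|\sum(u_i^2-u_i)|\le3/16$, the lemma gives
\begin{equation}\label{model}
 |m(u)-m_0(u)|\le11\eta F+Q(u),\qquad \tfrac12F\le b_0+\omega^2\le\tfrac32F .
\end{equation}

\emph{Number of steps.} Consider the potential
\[
 \Phi(\alpha)=\log F(\alpha)-h\sum_i\log\alpha_i\ \ge\ \log F(\alpha).
\]
Suppose the rule does not stop at $\alpha$, so that the minimizer satisfies $m(u)<-\tau F/2$. Let $\alpha^+$ be the next iterate. As $T_{\alpha+d}\ge T_\alpha/2$, identity \eqref{bregman} gives
\[
 F(\alpha+d)\le F+\ip{p}{d}+2Q(u).
\]
The subgradient $p(\alpha^+)$ is componentwise at most $R(x)$. By \eqref{N}, rounding up therefore increases $F$ by at most $\delta^2\le\eta F$. It does not increase the second term of $\Phi$. Using $-\log(1+u_i)\le u_i^2-u_i$ and \eqref{model}, we obtain
\[
 F\cdot\big(\Phi(\alpha^+)-\Phi(\alpha)\big)\le m_0(u)-Q(u)+\eta F\le m(u)+12\eta F\le-\tau F/4 .
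\]
So each move lowers $\Phi$ by at least $\tau/4=\eps^2/(320l)$. Since $\Phi\ge\log\omega^2$, the rule stops. The stated cost follows from $\Phi(\one)=\log F(\one)$ and Remark~\ref{rem:cost}.

\emph{Quality of the last iterate.} Now let $\alpha=\alpha_*$. The stopping test and \eqref{model} give
\begin{equation}\label{stat}
 \ip{p}{d}+4Q(u)+hF\sum_i(u_i^2-u_i)\ge-2\tau F\qquad\text{for all }u\in U .
\end{equation}
Let $\alpha'\in(0,1]^l$ be arbitrary, and put
\[
 v_i=\frac{\alpha_i'}{\alpha_i}-1,\qquad M=\max\Big\{1,\max_i\frac{\alpha_i'}{\alpha_i}\Big\},\qquad
 \lambda=\frac{\eps}{8M},\qquad D=\|x_*-x_{\alpha'}^\delta\|_{\alpha'}^2 .
\]
Then $|v_i|\le M$ and $\lambda v\in U$. We insert $u=\lambda v$ into \eqref{stat} and divide by $\lambda$:
\[
 \ip{p}{\alpha'-\alpha}\ge-4\lambda Q(v)+hF\sum_i(v_i-\lambda v_i^2)-\frac{16\tau}{\eps}MF .
\]
Since $T_{\alpha'}\le MT_\alpha$, identity \eqref{bregman} gives $Q(v)\le MD$, so $4\lambda Q(v)\le\eps D/2$. All $v_i$ are at least $-1$, and one of them equals $M-1$ if $M>1$. Hence
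\[
 \sum_i(v_i-\lambda v_i^2)\ge\sum_i\big(v_i-\tfrac18|v_i|\big)\ge\tfrac78(M-1)-\tfrac98l\ge\tfrac78M-2l .
\]
Our constants satisfy $16\tau/\eps\le7h/8$ and $2lh=\eps/2$. The terms containing $M$ thus have a nonnegative sum, and
\[
 \ip{p}{\alpha'-\alpha}\ge-\tfrac\eps2\,(F+D).
\]
By \eqref{bregman}, $F(\alpha')\ge(1-\eps/2)(F+D)$. Hence $F+D\le(1+\eps)F(\alpha')$, which is \eqref{stomain}. The triangle inequality gives \eqref{simul}.
\end{proof}

\begin{remark}
The left side of \eqref{stomain} dominates the prediction error $\|A(x_*-x)\|^2$. For white noise, Lemma~\ref{lem:res} bounds the benchmark by the familiar sum of squared bias and effective dimension:
\[
 \E\|x_\alpha^\delta-x\|_\alpha^2\le2(2C_0)^{1/\nu}\,\|A(x_\alpha-x)\|^2+\delta^2\tr(AT_\alpha^{-1}A^*).
\]
Inequality \eqref{simul} controls the solution itself in every penalty norm:
\[
 \|L_i(x_*-x)\|\le\inf_\alpha\alpha_i^{-1/2}\big((2+\eps)\|x_\alpha^\delta-x\|_\alpha+\omega\big).
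\]
We do not claim a comparison with $\inf_\alpha\|L_i(x_\alpha^\delta-x)\|$.
\end{remark}

\begin{remark}
Take the largest admissible $t$ and fix $\nu$, $\eps$ and $\pi$. Then $\omega^2\le(C_0l)^{O(1)}\delta^2$ in Theorem~\ref{thm:det}, and $\omega^2\le(C_0l)^{O(1)}\delta^2\log N$ in Theorem~\ref{thm:sto}.

If $C_0$, $\nu$ and a bound for $R(x)$ are unknown, one can take $t=1/\log(1/\delta)$ and $N=\lceil\delta^{-3}\rceil$. For each $x$ satisfying Assumption~\ref{ass}, both theorems then apply for all small $\delta$, and $\omega/\delta$ is bounded by a power of $\log(1/\delta)$. The remainder in \eqref{stomain} is then negligible whenever the optimal squared error is at least $\delta^{2-c}$ for some $c>0$.
\end{remark}

\section{Limits without Saturation}\label{sec:hard}

Two nearly parallel penalties already show that Theorem~\ref{thm:det} needs an assumption on $x$. Let $A=I$ on $\R^2$, $R_\pm(z)=(z_1\pm z_2/\delta)^2$ and $y^\delta=(1,0)$. Both $x^\pm=(1,\mp\delta)$ are consistent with the data, and $R_\pm(x^\pm)=0$. Suppose one reconstruction $z$ satisfies the conclusions of the theorem for both. Then $R_+(z)\le\omega^2$ and $R_-(z)\le\omega^2$, so $|z_1|\le\omega$. Also $|z_1-1|\le\omega$. Hence $\omega\ge1/2$, however small $\delta$ is.

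The same pair of penalties can encode a Boolean variable. Recall from Lemma~\ref{lem:res} that, for injective $A$, Theorem~\ref{thm:sto} holds under \eqref{res} with any $\nu>0$. For $\nu<0$, even a much weaker conclusion is hard to achieve.

\begin{theorem}\label{thm:hard}
For every $\nu\in(-1,0)$ there is $C_0$ with the following property. Let $C\ge1$ be an integer. Consider finite-dimensional quadratic problems with $A=I$, integer matrices $L_i$ and white noise of level $\delta=1$. Suppose that a randomized polynomial-time algorithm receives the $L_i$, the number $N$ and access to the digits of $y^\delta$. Suppose that for every $x$ satisfying \eqref{res} and \eqref{N} it returns $\hat\alpha\in(0,1]^l$ with
\begin{equation}\label{weak}
 \PP\Big\{\|x_{\hat\alpha}^\delta-x\|^2\le(l\log N)^C\Big(\inf_\alpha\|x_\alpha^\delta-x\|_\alpha^2+\delta^2\Big)\Big\}\ge\frac23 .
\end{equation}
Then $\mathrm{NP}=\mathrm{RP}$.
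\end{theorem}

\begin{proof}
We reduce from 3-SAT. Take a formula in $l/2$ variables with at most $l^3$ clauses, and use one penalty for each of the $l$ literals. We may assume that $l$ is large. Put
\[
 \sigma=1+\nu\in(0,1),\qquad n=l^{2C+4},\qquad N=n^5 .
\]
Choose $\vartheta=2^{-k}$ with $\vartheta^{1-\sigma}\le n^{-3}$ and $k=O(\log n)$. The space is an orthogonal sum of the following blocks. The $L_i$ act blockwise, and they vanish where nothing is specified.
\begin{itemize}
\item For each clause there is a block $\R^n$. On it $L_i=\sqrt n\,I$ for the literals $i$ of the clause.
\item For each variable there is a block $\R^2$. On it the two literals act by $z\mapsto z_1\pm z_2/\vartheta$.
\item For each literal $i$ there is a block $\R^{k+1}$. On it $L_i=\operatorname{diag}(2^j)_{0\le j\le k}$.
\end{itemize}
This instance has polynomial size.

Suppose the formula is satisfiable, and fix a satisfying assignment. On the clause blocks let $x=0$. On a variable block let $x=n^2(1,\mp\vartheta)$, with the sign for which the penalty of the true literal vanishes. On the block of a true literal let $x=0$. On the block of a false literal let $x_j=n^2\vartheta^{1-\sigma}2^{-\sigma j}$. Then $R_i(x)=0$ for true literals and $R_i(x)=O(n^4)$ for false ones, so \eqref{N} holds.

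\emph{Verification of \eqref{res}.} In this step implied constants depend only on $\sigma$. Fix a variable, and let $a$ and $b$ be the parameters of its true and its false literal. On its block, inverting a $2\times2$ matrix gives
\begin{equation}\label{gadget}
 x-x_\alpha=\frac{n^2}{\Delta}\big(4ab+2b\vartheta^2,\ \mp\vartheta(4ab+2b)\big),\qquad
 \Delta=\vartheta^2+(a+b)(1+\vartheta^2)+4ab .
\end{equation}
Here $\Delta\asymp\vartheta^2+a+b$. The squared norm of \eqref{gadget} is of order $n^4\big((ab/\Delta)^2+(b\vartheta/\Delta)^2\big)$.

Put $\psi(r)=\min\{r^\sigma,r^2\}$. The block of the false literal contributes to $\beta(\alpha)^2$ the amount
\[
 n^4\vartheta^{2-2\sigma}\sum_{j=0}^k4^{-\sigma j}\Big(\frac{4^jb}{1+4^jb}\Big)^2\asymp n^4\vartheta^2\,\psi(b/\vartheta^2).
\]
Moreover $(b\vartheta/\Delta)^2\le\vartheta^2\min\{1,b/\vartheta^2\}^2\le\vartheta^2\psi(b/\vartheta^2)$. Therefore
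\[
 \beta(\alpha)^2\asymp n^4\sum_{\text{variables}}\Big[\Big(\frac{ab}{\vartheta^2+a+b}\Big)^2+\vartheta^2\psi(b/\vartheta^2)\Big].
\]
Replacing $\alpha$ by $s\alpha$ multiplies each term by at most $s^\sigma$. So \eqref{res} holds with $C_0$ depending only on $\nu$.

\emph{The oracle error is small.} Take $\alpha_i=1$ for true literals and $\alpha_i=1/N$ for false ones. Then $\Psi(\alpha)\le1$. Every clause contains a true literal, so its block contributes at most $1$ to $\tr T_\alpha^{-1}$. Hence
\[
 \E G(\alpha)=\Psi(\alpha)+\tr T_\alpha^{-1}\le1+l^3+l(k+2).
\]
By Markov's inequality, $G(\alpha)\le l^4$ with probability tending to one as $l\to\infty$. Also with probability tending to one, the noise has squared norm at least $n/2$ on every clause block and at most $n$ on every variable block. By \eqref{weak}, with probability at least $2/3-o(1)$ these events occur and
\begin{equation}\label{small}
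 \|x_{\hat\alpha}^\delta-x\|^2\le(l\log N)^C(l^4+1)\le n/16 .
\end{equation}

\emph{Decoding.} On this event call a literal \emph{active} if $\hat\alpha_i>1/(3n)$. A clause without an active literal would contribute at least $(n/2)/4$ to the squared error, contrary to \eqref{small}. If both literals of a variable were active, then $\Delta\le5(a+b)$, and the first component of \eqref{gadget} would be at least $n/8$. The propagated noise on that block is at most $\sqrt n$, so this also contradicts \eqref{small}. Thus the active literals extend to a satisfying assignment.

\emph{Simulation of the data.} Let $x^0$ equal $n^2(1,0)$ on the variable blocks and zero elsewhere. It does not depend on the assignment, and
\[
 \|x-x^0\|=O\big(\sqrt l\,n^2\vartheta^{1-\sigma}\big)=o(1).
\]
So the laws of $x+\xi$ and $x^0+\xi$ are at total variation distance $o(1)$. Polynomially many digits of $x^0+\xi$ can be sampled in polynomial time up to a further error $o(1)$.

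We run the algorithm on these data and test the decoded assignment. For a satisfiable formula we find a satisfying assignment with probability at least $2/3-o(1)$. For an unsatisfiable formula we never do. Hence 3-SAT lies in RP.
\end{proof}

\begin{remark}
An additional noise sample does not help, since the algorithm can simulate one. The theorem concerns the choice of $\alpha$. It says nothing about estimators other than the $x_\alpha^\delta$.
\end{remark}

\section{Conclusion}

For one parameter, saturation saves the part of the grid beyond the optimal value. For many parameters it decides whether a near-optimal choice can be computed efficiently. In the quadratic setting with injective $A$, polynomially many solutions suffice if the squared noise-free residual decays along every ray with an exponent above one. For every exponent between zero and one the task is NP-hard. The borderline $\nu=0$ in \eqref{res} remains open, as does the case of stochastic noise with nonquadratic penalties.

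The constants and the powers of $l$ in the remainder terms were chosen for short proofs and are large. We have not tested the rules numerically.

\end{document}
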